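# Deleting Blocks from Trained Residual Networks: A Sharp Criterion for Ensemble Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual networks are said to behave like ensembles because whole blocks can be deleted after training at little cost. We determine when this is true for over-parameterized convolutional ResNets. Deleting blocks multiplies each frequency of the learned function by a number that depends on neither the data nor the loss. We prove that (1) one explicit index decides whether the learned function survives or is erased, for every deleted set and every sequence of residual scales in $(0,1]$; (2) with $L$ blocks and scale $L^{-\gamma}$, $\gamma\le1/2$, the critical number of deletions is $L^{6\gamma-2}$. Ensemble behavior thus begins at $\gamma=1/3$ and fails for the unscaled ResNet. We also prove that deleting a single block can turn an inconsistent interpolator of noisy data into a consistent estimator.

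## 1 Introduction

One of the clearest effects of skip connections appears in the lesion experiment of Veit et al. (2016). Removing one layer from a trained plain network reduces it to chance, while removing a block from a trained ResNet barely changes it. This experiment is the basis for viewing ResNets as ensembles, and the same effect is now used to prune language models (Gromov et al., 2024).

Barzilai et al. (2023) approached the ensemble view through the neural tangent kernel of convolutional ResNets (ResCNTK). They bounded its eigenvalues from below by a sum of terms, one for each depth. That bound concerns the intact network. It leaves open what a trained network computes once blocks are removed, and how many removals it can bear. We answer both questions in the kernel regime. Our contributions are:

1. An exact formula for all $2^L$ sub-networks of a trained infinitely wide ResNet, as an average over random *trees*.
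2. Upper and lower bounds on the effect of every lesion, uniform in the depth and the residual scales. They give necessary and sufficient conditions for survival and for erasure of the learned function. This is our main result, Theorem 5.2.
3. A phase transition at the residual scale $L^{-1/3}$, and the exact degradation curve for a localized lesion at the transition.
4. A proof that deleting the first block removes memorized label noise and keeps the signal.

All proofs appear in the Appendix.

## 2 Related Work

Wide networks are described by their neural tangent kernel (Jacot et al., 2018), for essentially any architecture (Yang, 2020). Geifman et al. (2022), Cagnetta et al. (2023) and Barzilai et al. (2023) analyzed the spectra of convolutional kernels. Hayou et al. (2019) obtained large-depth asymptotics for intact ReLU networks, which we rederive in a uniform form. Hayou et al. (2021) showed that the scale $L^{-1/2}$ keeps residual kernels non-degenerate. The exponent $1/3$ found here is a different threshold.

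Veit et al. (2016) explained their experiment by counting the paths that avoid a deleted block. Dherin & Munn (2025) gave an expansion of residual networks that formalizes the ensemble view. Gibson & Reisinger (2026) use leave-one-layer-out networks in their proofs, with the layer absent throughout training. We know of no earlier necessary and sufficient condition for robustness to deletion after training.

We borrow the link between compositional kernels and branching processes from Liang & Tran-Bach (2022). Inconsistency of kernel interpolation in fixed dimension is known for Laplace kernels and fully connected networks (Rakhlin & Zhai, 2019; Haas et al., 2023). Our convolutional version uses the eigenvalue tail argument of Micchelli & Wahba (1981).

## 3 Preliminaries

An input $\mathbf x$ has $d$ pixels arranged in a cycle, each a unit vector in $\mathbb R^{C_0}$. The inputs form the multi-sphere, which has dimension $D=d(C_0-1)$ and carries the uniform probability measure. For two inputs $\mathbf x,\mathbf z$, the vector $\mathbf t\in[-1,1]^d$ lists the inner products of corresponding pixels.

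We assume $C_0\ge3$ and an odd filter size $3\le q\le d$. The symmetric matrix $A$ averages a vector in $\mathbb R^d$ over centered cyclic windows of length $q$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $d,q,C_0$ unless indicated.

### 3.1 Convolutional ResNets and their lesions

We use the architecture of Barzilai et al. (2023), with all blocks of the same form and a separate scale $\alpha_l\in(0,1]$ for each. With $m$ channels and ReLU activation $\sigma$, let $f^{(0)}=\mathbf V^{(0)}\mathbf x$ and

$$g^{(l)}=\frac{1}{\sqrt{qm}}\mathbf W^{(l)}*f^{(l-1)},\qquad f^{(l)}=f^{(l-1)}+\alpha_l\sqrt{\frac{2}{qm}}\,\mathbf V^{(l)}*\sigma(g^{(l)}),\qquad l=1,\dots,L.$$

Let $v=\prod_l(1+\alpha_l^2)$. The output $f$ is either $\langle\mathbf W^{\rm Tr},f^{(L)}\rangle/\sqrt{dmv}$ (trace head) or $\mathbf W^{\rm GAP}f^{(L)}\mathbf 1/(d\sqrt{mv})$ (global average pooling). All weights start as independent standard Gaussians. The trained parameters $\theta$ are all the weights except $\mathbf V^{(0)}$.

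For $S\subseteq[L]$, the *lesioned network* $f_S$ uses the same parameters but sets $f^{(l)}=f^{(l-1)}$ for $l\in S$. We write

$$p_l=\frac{\alpha_l^2}{1+\alpha_l^2},\quad \rho_l=\sqrt{1-p_l},\quad \tau_l=1+\sum_{j\le l}p_j,\quad p(S)=\sum_{l\in S}p_l,\quad \rho_S=\prod_{l\in S}\rho_l .$$

The number $\tau_l$ is the effective depth of block $l$. We also use the arc-cosine kernels (Cho & Saul, 2009),

$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\,\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}=\frac1\pi+\frac u2+\frac{u^2}{2\pi}+\cdots .$$

Both are probability generating functions, and $\kappa_1'=\kappa_0$.

### 3.2 Multi-dot product kernels

A kernel $\mathcal K(\mathbf t)$ is diagonalized by products of spherical harmonics (Geifman et al., 2022). Its eigenvalue at frequency $\mathbf k\in\mathbb N^d$ is $\mathbb E[\mathcal K(\mathbf t)Q_{\mathbf k}(\mathbf t)]$, for independent uniform inputs. Here $Q_{\mathbf k}$ is a product of Gegenbauer polynomials with $|Q_{\mathbf k}|\le Q_{\mathbf k}(\mathbf 1)=1$. The eigenvalue of the monomial $\mathbf t^{\mathbf n}$ is nonnegative. It is positive for $\mathbf k=\mathbf n$, and it vanishes unless $\mathbf k\le\mathbf n$.

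## 4 Kernel Derivations

### 4.1 The lesion kernel

Define vectors $K_l,H_l\in\mathbb R^d$ by $K_0=H_0=\mathbf t$ and, for $l\notin S$,

$$\begin{aligned}K_l&=(1-p_l)K_{l-1}+p_l\,A\kappa_1(AK_{l-1}),\\ H_l&=(1-p_l)H_{l-1}+p_l\,A\big[\kappa_0(AK_{l-1})\odot AH_{l-1}+2\kappa_1(AK_{l-1})\big].\end{aligned}\tag{1}$$

For $l\in S$ set

$$K_l=\rho_lK_{l-1},\qquad H_l=\rho_lH_{l-1}.\tag{2}$$

The *lesion kernel* is $\Theta_S(\mathbf t)=\frac{\rho_S}{d}\sum_jH_{L,j}$. The kernel $\Theta=\Theta_\emptyset$ is the ResCNTK.

**Theorem 4.1.** *Train $f$, with the trace head, by a fixed number of gradient steps on a $C^1$ loss of its outputs at $\mathbf x_1,\dots,\mathbf x_n$. There are coefficients $a_i$, bounded in probability, such that for every $S$ and $\mathbf x$, as $m\to\infty$,*

$$f_S(\mathbf x;\theta)-f_S(\mathbf x;\theta_0)=\sum_{i=1}^na_i\,\Theta_S(\mathbf x,\mathbf x_i)+o_{\mathbb P}(1).$$

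*The same holds for the pooling head, with each term averaged over the cyclic shifts of $\mathbf x_i$.*

We call $h=\sum_ia_i\Theta(\cdot,\mathbf x_i)$ the *learned function* and $h_S=\sum_ia_i\Theta_S(\cdot,\mathbf x_i)$ its lesion. As usual, the random initial output is subtracted. The pooling head only enlarges the list of points $\mathbf x_i$, so our results through Section 6.2 cover both heads.

Without skip connections, the same derivation gives $K_l=H_l=0$ at a deleted block. The lesioned function is then constant, in agreement with the chance-level accuracy observed for plain networks.

### 4.2 An ensemble of trees

Place one particle at level $L$, at a uniformly random pixel. To pass from level $l$ to level $l-1$, each particle independently does one of the following.

- With probability $1-p_l$ it *skips* block $l$ and stays in place.
- With probability $p_l$ it *enters* the block. It takes a step, uniform in the filter window, and is replaced by a random number of children with generating function $\kappa_1$. Each child then takes its own step.

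Let $Z_l$ be the number of particles at level $l$, and let $\mathbf Z\in\mathbb N^d$ count the level-$0$ particles at each pixel. Let $N$ be $Z_0$ plus twice the total number of entries. Let $I_S$ indicate that no particle enters a block of $S$.

**Theorem 4.2.** *With $\omega_S=I_S\prod_{l\in S}\rho_l^{\,1-Z_l}$, we have $\Theta_S(\mathbf t)=\mathbb E\big[N\,\omega_S\,\mathbf t^{\mathbf Z}\big]$.*

A path meets each block once, whereas a tree meets block $l$ with $Z_l$ particles. This is why counting paths can underestimate the effect of a deletion.

## 5 Spectral Decomposition

### 5.1 Lesions are multipliers

Let $\lambda_{\mathbf k}$ and $\lambda^S_{\mathbf k}$ be the eigenvalues of $\Theta$ and $\Theta_S$. Put $\mu_{\mathbf k}=\lambda_{\mathbf k}^S/\lambda_{\mathbf k}$, with $0/0=0$. Let $h_{\mathbf k}$ be the component of $h$ at frequency $\mathbf k$.

**Theorem 5.1.** *Every learned function satisfies $h_S=\sum_{\mathbf k}\mu_{\mathbf k}h_{\mathbf k}$, and $\mu_{\mathbf k}\ge0$. If all the $\alpha_l$ are equal, then also $\mu_{\mathbf k}\le1$.*

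Robustness to lesions is therefore a property of the architecture, which can be studied without reference to the data.

### 5.2 A criterion for ensemble behavior

Define the *damage index* of $S$ by

$$\Delta=p(S)+\sum_{l\notin S}p_l\min\big(\tau_l\,\varepsilon_l,\ \sqrt{\varepsilon_l}\big),\qquad \varepsilon_l=\sum_{j\in S,\ j<l}p_j\Big(\frac{\tau_j}{\tau_l}\Big)^3 .$$

The first term is the loss predicted by counting paths. In the second, $\varepsilon_l$ measures the perturbation that reaches a retained block $l$, and the minimum measures the additional fraction of its ReLU gates that disagree with the intact network.

Call a sequence of networks *deep* if $\liminf\sum_lp_l>0$ and $\max_lp_l/\sum_lp_l\to0$. Along such a sequence, call the lesions *harmless* if $\mu_{\mathbf k}\to1$ for every $\mathbf k$, and *fatal* if $\mu_{\mathbf k}\to0$ for every $\mathbf k\ne\mathbf 0$.

**Theorem 5.2.** *For every $L$, all $\alpha_1,\dots,\alpha_L\in(0,1]$ and every $S\subseteq[L]$,*

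$$c\min(1,\Delta)\le\sup_{\mathbf k\ne\mathbf 0}|\lambda_{\mathbf k}-\lambda^S_{\mathbf k}|\le C\min(1,\Delta),\tag{3}$$

$$c\,e^{-C\Delta}\le\sup_{\mathbf k\ne\mathbf 0}\lambda^S_{\mathbf k}\le C(1+\Delta)^{-c}.\tag{4}$$

*Along any deep sequence, the lesions are harmless if and only if $\Delta\to0$, and fatal if and only if $\Delta\to\infty$.*

With equal scales, Theorem 5.1 turns this into a statement about functions. Harmless multipliers converge to the identity on every fixed function in $L^2$. Fatal multipliers send the non-constant part of every such function to zero.

## 6 Stability at Large Depths

### 6.1 Decaying balancing parameter

**Corollary 6.1.** *Let $L\to\infty$.*

1. *Let $\alpha_l=L^{-\gamma}$ with $0\le\gamma\le\frac12$. Every lesion with $|S|=o(L^{6\gamma-2})$ is harmless. A lesion $S\subseteq[L/4,3L/4]$ is harmless exactly when $|S|/L^{6\gamma-2}\to0$, and fatal exactly when $|S|/L^{6\gamma-2}\to\infty$.*
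2. *Let $\alpha_l=1$ and $S=\{l\}$. For each $\mathbf k\ne\mathbf 0$, $\mu_{\mathbf k}=O_{\mathbf k}\big(\min(l,L-l+1)^{-3}\big)$.*
3. *Let $\alpha_l^2=1/l$. Deleting block $l$ is harmless exactly when $l\to\infty$. Deleting any $o(L)$ blocks from the upper half is harmless.*

Thus all single deletions are harmless precisely when $\gamma>1/3$. For $1/3<\gamma<1/2$ the effective depth diverges and the network is nevertheless robust. For $\alpha=1$, the setting recommended by Barzilai et al. (2023), deleting a middle block keeps half of the paths but only an $O(L^{-3})$ fraction of each nonzero frequency. Their eigenvalue bound therefore does not imply robustness to lesions.

Part 3 treats the scales that normalization layers induce at initialization (De & Smith, 2020). It agrees qualitatively with the finding that deeper layers are easier to prune (Gromov et al., 2024).

### 6.2 The degradation curve

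Between the two regimes, a localized lesion has an exact limit.

**Theorem 6.2.** *Suppose that $\tau_L\to\infty$, that $\tau_l/\tau_L\to r\in(0,1)$ uniformly over $l\in S$, and that $(r\tau_L/3\pi)^2\,p(S)\to\eta<\infty$. Put $w=(1+\eta)^{-1/2}$ and $\nu=wr/(wr+1-r)$. Then for every $\mathbf k\ne\mathbf 0$,*

$$\mu_{\mathbf k}\longrightarrow M=w^3+(1-w^3)\nu^3+3w^2(1-w)\nu^3(1-\nu).$$

The limit does not depend on the frequency, the filter size or the input dimension. In this window, an affine recalibration of the output therefore repairs any fixed band of frequencies.

### 6.3 A lesion that removes overfitting

A harmless lesion preserves each fixed frequency, but it may erase the very high frequencies in which noise is memorized.

Use the trace head, and let $\mathcal H$ be the RKHS of $\Theta$. Draw $\mathbf x_1,\dots,\mathbf x_n$ independently and uniformly. Let $y_i=f^*(\mathbf x_i)+e_i$, where the $e_i$ are i.i.d., independent of the inputs, and have mean $0$ and variance $\varsigma^2$. Let $h$ be the learned function that interpolates these data.

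**Theorem 6.3.** *Let $\alpha_l=L^{-1/2}$, $L\ge C$, $n\ge2$ and $f^*\in\mathcal H$. Then*

$$\mathbb E\|h-f^*\|_{L^2}^2\ge c\,\varsigma^2,\qquad \mathbb E\|h_{\{1\}}-f^*\|^2_{L^2}\le C\big(\|f^*\|_{\mathcal H}^2+\varsigma^2\big)\Big(\frac1L+\frac{(L\log n)^D}{\sqrt n}\Big).$$

For a polynomial $f^*$, the norm $\|f^*\|_{\mathcal H}$ stays bounded as $L\to\infty$ (Lemma B.5). With $L\asymp n^{1/(2D+2)}$, the trained network is thus inconsistent, while the same network without its first block is consistent. We have not optimized the rate.

## 7 Conclusion

We computed every sub-network of a trained wide convolutional ResNet and characterized the lesions that preserve or erase what it learned. Skip connections make robustness possible, and the residual scales decide whether it occurs. Our results take the width to infinity before the depth, and they do not cover feature learning or actual normalization layers. Reordering the blocks, the remaining experiment of Veit et al. (2016), is also left open.

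# Appendix

## A Derivation of the Lesion Kernel

### A.1 Proof of Theorem 4.1

We use the master theorem of Yang (2020). It concerns finitely many forward and backward passes built from Gaussian matrices, their transposes and polynomially bounded coordinatewise maps. The output weights must be centered, independent of the other weights and used nowhere else. The theorem states that the channel average of any polynomially bounded function of the forward vectors and the $\sqrt m$-scaled backward vectors converges almost surely. In the limit, products with one matrix are jointly Gaussian, with covariances given by the inner products of the multiplied vectors. Products with different matrices, or with a matrix and its transpose, are independent. We apply it jointly to $f_S(\mathbf x)$ and $f(\mathbf z)$.

*Forward pass.* The entries of $f^{(l)}$ and $f_S^{(l)}$ have limiting variances $v_l=\prod_{j\le l}(1+\alpha_j^2)$ and $\tilde v_l=\prod_{j\le l,\,j\notin S}(1+\alpha_j^2)$. Let $K_l$ list their correlations at equal pixels. If $l\notin S$, the pre-activations have correlations $AK_{l-1}$. The branch outputs then have correlations $A\kappa_1(AK_{l-1})$ and are uncorrelated with the incoming streams. This gives the first line of (1). If $l\in S$, the covariance is unchanged and one variance is multiplied by $\rho_l^{-2}$, so $K_l=\rho_lK_{l-1}$.

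*Backward pass.* With the trace head, the limiting inner product of $\partial f_S/\partial f_S^{(l)}$ and $\partial f/\partial f^{(l)}$ vanishes at distinct pixels. Let $\Pi_l\in\mathbb R^d$ list its values at equal pixels. Then $\Pi_L=\mathbf 1/(dv)$, and $\Pi_{l-1}=\Pi_l$ for $l\in S$. For $l\notin S$,

$$\Pi_{l-1}=\big(I+\alpha_l^2A\operatorname{diag}(\kappa_0(AK_{l-1}))A\big)\Pi_l .$$

Consider the limit of $\langle\nabla f_S(\mathbf x),\nabla f(\mathbf z)\rangle$. The head contributes $\sqrt{v_L\tilde v_L}\langle\Pi_L,K_L\rangle$. A deleted block contributes nothing, and a block $l\notin S$ contributes

$$\alpha_l^2\sqrt{v_{l-1}\tilde v_{l-1}}\,\big\langle\Pi_l,\ A[\kappa_1(AK_{l-1})+\kappa_0(AK_{l-1})\odot AK_{l-1}]\big\rangle .$$

By (1), (2) and the symmetry of $A$, the contribution of each block is the increment of $\sqrt{v_l\tilde v_l}\,\langle\Pi_l,H_l-K_l\rangle$ from $l-1$ to $l$. The total is therefore $\sqrt{v_L\tilde v_L}\langle\Pi_L,H_L\rangle=\Theta_S(\mathbf t)$. With pooling, the backward inner product starts at $1/(d^2v)$ for every pair of pixels. Each cyclic diagonal evolves separately as above, which gives the average over shifts.

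*Linearization.* Fix $R$ and let $\|\theta-\theta_0\|\le R$. With probability tending to one, the weight matrices divided by $\sqrt m$ have bounded operator norms. All forward vectors then move by $O(1)$ in Euclidean norm. For any $\epsilon>0$, a gate can flip only where $|g^{(l)}|\le\epsilon$ initially, or in $O(\epsilon^{-2})$ other coordinates. The limiting pre-activations are non-degenerate Gaussians, so $o(m)$ gates flip.

The scaled initial backward vectors have bounded empirical fourth moments. By Cauchy–Schwarz, the unscaled ones have norm $o(1)$ on any $o(m)$ coordinates. Downward induction shows that all backward vectors move by $o(1)$. A weight gradient is a finite sum of outer products of a backward vector and a forward vector divided by $\sqrt m$. Hence $\|\nabla f_S(\mathbf x;\theta)-\nabla f_S(\mathbf x;\theta_0)\|=o_{\mathbb P}(1)$, uniformly on the ball.

By induction on the steps, the iterates stay within $O_{\mathbb P}(1)$ of $\theta_0$, and $\theta-\theta_0=\sum_ia_i\nabla f(\mathbf x_i;\theta_0)+o_{\mathbb P}(1)$. Here $-a_i$ is the sum over the steps of the step size times the $i$th partial derivative of the loss. Integrating $\nabla f_S$ along the segment from $\theta_0$ to $\theta$ finishes the proof. ∎

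### A.2 Proof of Theorem 4.2

Start a tree at level $l$ and pixel $j$. Each particle that faces a block $i\in S$ contributes a factor $0$ if it enters and $\rho_i^{-1}$ if it skips. We claim that the weighted expectations of $\mathbf t^{\mathbf Z}$ and $N\mathbf t^{\mathbf Z}$ are $K_{l,j}$ and $H_{l,j}$.

This holds for $l=0$. If $l\in S$, the first move multiplies both expectations by $(1-p_l)/\rho_l=\rho_l$. If $l\notin S$ and the root enters, the weights and monomials multiply over its children, while $N$ is $2$ plus the sum of the children's values of $N$. Since $\kappa_1'=\kappa_0$, this gives (1). All the series converge absolutely, because they are finite at $\mathbf t=\mathbf 1$. Finally, average over $j$ and multiply by $\rho_S$. ∎

## B Spectral Decomposition

Let $\mathbb E'$ refer to the shortened tree, in which every particle skips the blocks of $S$. For any tree functional $X\ge0$,

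$$\mathbb E[\omega_SX]=\rho_S\,\mathbb E'\Big[X\prod_{l\in S}\rho_l^{Z_l}\Big].\tag{5}$$

Write $\Theta_S=\sum_{\mathbf n}b^S_{\mathbf n}\mathbf t^{\mathbf n}$ and $\Theta=\sum_{\mathbf n}b_{\mathbf n}\mathbf t^{\mathbf n}$. For scalar $t$, define

$$F(t)=\mathbb E[Nt^{Z_0}],\qquad F_S(t)=\mathbb E[N\omega_St^{Z_0}],\qquad F_I(t)=\mathbb E[NI_St^{Z_0}].$$

We first deduce the two theorems from the lemmas of Section B.3.

### B.1 Proof of Theorem 5.1

By Theorem 4.2, $b_{\mathbf n}^S\ge0$, and $b_{\mathbf n}=0$ implies $b^S_{\mathbf n}=0$. By Section 3.2 the same holds for the eigenvalues. Expanding both kernels in their common eigenfunctions gives the formula for $h_S$.

Now let the scales be equal and $\mathbf n\ne\mathbf 0$. On $\{\mathbf Z=\mathbf n\}$ every $Z_l\ge1$, so (5) gives $b^S_{\mathbf n}\le\rho_S^2\,\mathbb E'[N;\mathbf Z=\mathbf n]$. The right side is the contribution to $b_{\mathbf n}$ of the trees whose root skips the top $|S|$ blocks. Also $b^S_{\mathbf 0}\le b_{\mathbf 0}$ by Lemma B.1. Hence $\lambda_{\mathbf k}^S\le\lambda_{\mathbf k}$. ∎

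### B.2 Proof of Theorem 5.2

*Upper bounds.* On $\{Z_0\ge1\}$, either $I_S=\omega_S=0$, or $I_S=1\le\omega_S$. In both cases $|1-\omega_S|=2(1-I_S)-(1-\omega_S)$. By Lemma B.1,

$$\mathbb E[N|1-\omega_S|;Z_0=n]\le2\,\mathbb E[N(1-I_S);Z_0=n]\qquad(n\ge1).\tag{6}$$

Let $R(\mathbf t)$ be $\Theta-\Theta_S$ with its constant coefficient removed. Lemmas B.2 and B.3(i),(ii) give

$$|R(\mathbf t)|\le4\int_0^{\zeta}(F'-F_I')\,dt\le C\min(1,\Delta)\,(1-\zeta)^{-5/2}.\tag{7}$$

The right side is integrable and $|Q_{\mathbf k}|\le1$, so the upper bound in (3) follows. In the same way, Lemma B.3(i),(iii) gives

$$|\Theta_S(\mathbf t)-\Theta_S(\mathbf 0)|\le2\int_0^\zeta F_S'\,dt\le C(1+\Delta)^{-c}(1-\zeta)^{-1/2},\tag{8}$$

which proves the upper bound in (4). With Lemma B.3(v), (7) also yields

$$|\lambda_{\mathbf 0}-\lambda_{\mathbf 0}^S|\le C\tau_L\Delta.\tag{9}$$

*Lower bound in (4).* By shift symmetry, the coefficient of $t_1$ in $\Theta_S$ is $F_S'(0)/d$. So $\lambda^S_{\mathbf e_1}\ge F_S'(0)/(dC_0)\ge ce^{-C\Delta}$ by Lemma B.3(iv).

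*Lower bound in (3).* We prove it with the supremum restricted to a finite set of frequencies that depends only on $d,q,C_0$. If no such set existed, there would be a sequence of networks and nonempty lesions along which every eigenvalue of $\hat R=R/\min(1,\Delta)$ with $\mathbf k\ne\mathbf 0$ tends to zero.

By (6) and Lemma B.3, the coefficients of $\hat R$ satisfy $\sum_{\mathbf n}|\hat r_{\mathbf n}|t^{|\mathbf n|}\le C(1-t)^{-5/2}$ for $0\le t<1$. A subsequence therefore converges coefficientwise, and locally uniformly on $(-1,1)^d$. By (7) it also converges in $L^1$. The limit is orthogonal to every $Q_{\mathbf k}$ with $\mathbf k\ne\mathbf 0$, so it is constant. But by Lemma B.3(i),(iii), the linear coefficients of $\hat R$ sum to

$$\frac{F'(0)-F_S'(0)}{\min(1,\Delta)}\ge c\,\frac{1-(1+\Delta)^{-c}}{\min(1,\Delta)},$$

which is bounded away from zero. This is a contradiction.

*Deep sequences.* Lemma B.5 gives $\liminf\lambda_{\mathbf k}>0$, and Lemma B.3(v) gives $\lambda_{\mathbf 0}\ge F(0)\ge c(\tau_L-1)$. By (3) and (9), $\Delta\to0$ implies that the lesions are harmless. By (4), $\Delta\to\infty$ implies that they are fatal.

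Conversely, (4) with $S=\emptyset$ gives $\lambda_{\mathbf k}\le C$ for $\mathbf k\ne\mathbf 0$. Harmless lesions thus have $\lambda_{\mathbf k}-\lambda_{\mathbf k}^S\to0$ on the finite set above, which forces $\Delta\to0$. Fatal lesions have $\lambda^S_{\mathbf e_1}\to0$, which forces $\Delta\to\infty$. ∎

### B.3 Lemmas

**Lemma B.1.** *For every $n\ge0$, $\mathbb E[N\omega_S;Z_0=n]\le\mathbb E[N;Z_0=n]$.*

*Proof.* A particle facing block $l$ has exactly one successor with probability $1-p_l/2\ge\rho_l$. Keep only the trees in which this happens for every particle facing a block of $S$. Replacing those moves by skips preserves $Z_0$ and does not increase $N$. So $\mathbb E[N;Z_0=n]\ge\mathbb E'[N\prod_{l\in S}\rho_l^{Z_l};Z_0=n]$. Now use (5). ∎

By the *genealogy* we mean the tree without its positions.

**Lemma B.2.** *Let $\zeta=\max(\frac12,\|A\mathbf t\|_\infty)$. If $X$ depends only on the genealogy, then*

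$$\big|\mathbb E[X\mathbf t^{\mathbf Z};Z_0\ge1]\big|\le2\,\mathbb E[|X|\zeta^{Z_0};Z_0\ge1].$$

*For uniform inputs, $(1-\zeta)^{-5/2}$ is integrable.*

*Proof.* If $Z_0=1$, then $|\mathbf t^{\mathbf Z}|\le1\le2\zeta$. If $Z_0\ge2$, each level-$0$ particle took a last step at its birth, and these steps are independent. Averaging over them turns $\mathbf t^{\mathbf Z}$ into a product of $Z_0$ entries of $A\mathbf t$.

For small $s$, the event $\zeta>1-s$ forces $|t_i|>1-qs$ throughout some window. This has probability at most $Cs^{q(C_0-1)/2}\le Cs^3$. ∎

The next lemma is the main estimate. It is proved in Appendix C.

**Lemma B.3.** *For $0\le t<1$ and $\phi=(1-t)^{-1/2}$:*

- *(i) $F'(t)\le C\phi^3$ and $F'(0)\ge c$.*
- *(ii) $F'(t)-F_I'(t)\le C\phi^7\Delta$.*
- *(iii) $F_S'(t)\le(1+\Delta)^{-c}F'(t)$.*
- *(iv) $F_S'(0)\ge ce^{-C\Delta}$.*
- *(v) $0\le F(0)-F_S(0)\le C\tau_L\Delta$ and $F(0)\ge c(\tau_L-1)$.*

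**Lemma B.4.** *Suppose that $S$ contains none of the first $l$ blocks. For the tree built from those blocks, let $\pi_{\mathbf n}=\mathbb P(\mathbf Z=\mathbf n)$ and $b^{\rm low}_{\mathbf n}=\mathbb E[N;\mathbf Z=\mathbf n]$. There are $X_1,X_2\ge0$ such that*

$$b_{\mathbf n}^S\ge X_1\pi_{\mathbf n}+X_2b^{\rm low}_{\mathbf n}\qquad(\mathbf n\ne\mathbf 0),$$

*with equality when $|\mathbf n|=1$. Moreover, $X_2=\mathbb E[\omega_SZ_l\pi_{\mathbf 0}^{Z_l-1}]$.*

*Proof.* Keep the trees in which exactly one level-$l$ particle has descendants at level $0$. When $|\mathbf n|=1$, no tree is lost. Sum over the choice of this particle. Given the genealogy outside its subtree, its position is uniform, so its subtree is a copy of the lower tree. The weight $\omega_S$ depends only on the outside. Splitting $N$ into its parts outside and inside the subtree gives the two terms. ∎

**Lemma B.5.** *For each $\mathbf k\ne\mathbf 0$ there is an integer $J$ with the following property. Suppose the first $l$ blocks split into $J$ consecutive groups, each with total $p$ in $[\epsilon,1]$. Then a level-$l$ particle at any pixel produces $\mathbf Z=\mathbf k$ with probability at least $c(\mathbf k,\epsilon)>0$. Along a deep sequence, $\liminf\lambda_{\mathbf k}>0$ for every $\mathbf k$.*

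*Proof.* An entry can move a particle by one pixel or split it in two. So some number $J$ of entries suffices to reach $\mathbf k$ from any pixel, with at most $|\mathbf k|$ particles at any time. Within one group, the probability that exactly one prescribed entry occurs, or that none does, is at least $c\epsilon e^{-2|\mathbf k|}$. This proves the first claim.

Along a deep sequence, such groups eventually exist with a fixed $\epsilon$, and $\tau_l\le J+1$. Apply Lemma B.4 with $S=\emptyset$. The lower tree has $\mathbb EN=2\tau_l-1$, so summing over $|\mathbf n|=1$ gives $c\le F'(0)\le X_1+2\tau_lX_2$. Since $N\ge1$, the coefficient $b_{\mathbf k}\ge(X_1+X_2)\pi_{\mathbf k}$ is bounded below, and hence so is $\lambda_{\mathbf k}$. For $\mathbf k=\mathbf 0$, use Lemma B.3(v). ∎

## C Proof of Lemma B.3

We compare the intact and lesioned recursions at $\mathbf t=t\mathbf 1$, where they are scalar. In this section $K_l,H_l$ refer to the intact network. Put

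$$\psi_l=\arccos K_l\in(0,\tfrac\pi2],\qquad s_l=1-\frac{p_l\psi_{l-1}}{\pi}\in[\tfrac34,1],\qquad P_l=\prod_{j\le l}s_j=K_l'(t).$$

Then $H_l=s_lH_{l-1}+2p_l\kappa_1(K_{l-1})$. Solving this recursion and its derivative gives

$$H_l=P_l\,t+2\sum_{j\le l}p_j\kappa_1(K_{j-1})\frac{P_l}{P_j},\tag{10}$$

$$H_L'=P_L\Big(1+\sum_{l}\frac{p_lG_l}{s_l}\Big),\qquad G_l=\frac{H_{l-1}}{\pi\sin\psi_{l-1}}+2\kappa_0(K_{l-1}).\tag{11}$$

A tilde marks the lesioned quantities. At $l\in S$, both $\tilde K$ and $\tilde H$ are multiplied by a factor $\tilde s_l\in[1-p_l,1-p_l/2]$. The choice $\tilde s_l=\rho_l$ gives $F_S=\rho_S\tilde H_L$, and the choice $\tilde s_l=\rho_l^2$ gives $F_I=\tilde H_L$. The estimates below hold for both choices.

Formulas (10) and (11) hold with tildes if the sums omit $S$. By induction, $0\le\tilde K_l\le K_l$, $\tilde s_l\le s_l$ and $0\le\tilde H_l\le H_l\le2\tau_l$.

**Step 1: the intact network.** Let $u_l=\phi+\tau_l-1$ and write $\psi=\psi_{l-1}$. The recursion reads

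$$\cos\psi_l=\cos\psi+\frac{p_l}{\pi}(\sin\psi-\psi\cos\psi).$$

Since $1-K_l\ge(1-K_{l-1})/2$, we have $\psi_l\asymp\psi$. The mean value theorem gives first $\psi-\psi_l\asymp p_l\psi^2$, and then

$$\frac1{\psi_l}-\frac1{\psi_{l-1}}=\frac{p_l}{3\pi}\big(1+O(\psi_{l-1})\big),\qquad \frac1{\psi_l}-\frac1{\psi_{l-1}}\asymp p_l.\tag{12}$$

As $\psi_0\asymp1/\phi$, it follows that $\psi_l\asymp1/u_l$. Also $\log s_l-3\log(\psi_l/\psi)=O(p_l\psi^2)=O(\psi-\psi_l)$. These errors telescope, so for $j\le l$,

$$\frac{P_l}{P_j}=\Big(\frac{\psi_l}{\psi_j}\Big)^3e^{O(\psi_j)}\asymp\Big(\frac{u_j}{u_l}\Big)^3.\tag{13}$$

Hence $G_l\le Cu_l^2$ and $P_L\asymp\phi^3u_L^{-3}$, and (11) gives the upper bound in (i). At $t=0$, (10) gives $F(0)\ge c\sum_jp_j(\tau_j/\tau_L)^3\ge c(\tau_L-1)$.

**Step 2: the accumulated angle.** Put

$$\delta_l=K_l-\tilde K_l,\qquad \beta_l=\tilde\psi_{l-1}-\psi_{l-1},\qquad \Lambda=p(S)+\sum_{l\notin S}p_l\beta_l.$$

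For $l\notin S$ we have $e^{-Cp_l\beta_l}\le\tilde s_l/s_l\le e^{-p_l\beta_l/\pi}$. For $l\in S$ we have $e^{-2p_l}\le\tilde s_l/s_l\le1$. Thus the product of these ratios over any set of indices lies in $[e^{-C\Lambda},1]$.

For $l\notin S$, convexity of $\kappa_1$ gives $\tilde s_l\delta_{l-1}\le\delta_l\le s_l\delta_{l-1}$. For $l\in S$,

$$\delta_l=\tilde s_l\delta_{l-1}+(K_l-\tilde s_lK_{l-1}).\tag{14}$$

The last bracket lies in $[p_l/\pi,p_l]$, because $1/\pi+u/2\le\kappa_1(u)\le1$. In particular, $\delta_l\le p(S)$.

Let $\varepsilon_l^t$ and $\Delta^t$ be defined like $\varepsilon_l$ and $\Delta$, with $u$ in place of $\tau$. Solving the recursions for $\delta_l$ and using (13) gives

$$ce^{-C\Lambda}\varepsilon_l^t\le\delta_{l-1}\le C\varepsilon_l^t.$$

Next, $\delta_{l-1}=\cos\psi_{l-1}-\cos\tilde\psi_{l-1}\asymp\beta_l(\psi_{l-1}+\beta_l)$, so $\beta_l\asymp\min(u_l\delta_{l-1},\sqrt{\delta_{l-1}})$. Therefore $ce^{-C\Lambda}\Delta^t\le\Lambda\le C\Delta^t$.

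We have $\tau_l\le u_l\le\phi\tau_l$, and $\tau_j/\tau_l\le u_j/u_l\le\phi\tau_j/\tau_l$ for $j\le l$. So $\Delta\le\Delta^t\le\phi^4\Delta$, and we conclude that

$$c\log(1+\Delta)\le\Lambda\le C\phi^4\Delta.\tag{15}$$

**Step 3: proof of (ii) and (v).** Compare (10) with its lesioned version, using that $\kappa_1$ is $1$-Lipschitz:

$$H_l-\tilde H_l\le C\Lambda H_l+2p(S)+2\sum_{j\le l}p_j\delta_{j-1}\le C\Lambda u_l.$$

At $t=0$, together with $1-\rho_S\le p(S)$ and (15), this completes (v). For general $t$ it implies $0\le G_l-\tilde G_l\le C\Lambda u_l^2+Cu_l^3\beta_l$. By (11),

$$H_L'-\tilde H_L'\le C\Lambda H_L'+\tfrac43P_L\Big(\sum_{l\in S}p_lG_l+\sum_{l\notin S}p_l(G_l-\tilde G_l)\Big).$$

The bracket is at most $C\Lambda u_L^3$, so the right side is at most $C\phi^3\Lambda$. Now (15) gives (ii).

**Step 4: proof of (iii).** On $(0,\pi/2]$ we have $1\le\cot\psi+\sin\psi$. Integrating from $\psi_{l-1}$ to $\tilde\psi_{l-1}$ gives

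$$\frac{\sin\psi_{l-1}}{\sin\tilde\psi_{l-1}}\le\min\big(1,e^{\delta_{l-1}-\beta_l}\big)\le e^{(p(S)-\beta_l)/4}.$$

Also $\kappa_0(\tilde K_{l-1})\le e^{-\beta_l/4}\kappa_0(K_{l-1})$. Hence $\tilde G_l\le e^{(p(S)-\beta_l)/4}G_l$.

The terms of $\tilde H_L'$ are $\prod_j\tilde s_j$ and $p_l\tilde G_l\prod_{j\ne l}\tilde s_j$ for $l\notin S$. Each is at most its intact counterpart times $\exp\big(\frac14p(S)-\frac14\sum_{j\notin S}p_j\beta_j\big)$. Since $\rho_S\le e^{-p(S)/2}$, we get $F_S'\le e^{-\Lambda/4}F'$. Apply (15).

**Step 5: proof of (iv).** Let $t=0$, so that $u_l=\tau_l$ and $\Lambda\le C\Delta$. By (11) and (13),

$$F_S'(0)\ge ce^{-C\Lambda}\tau_L^{-3}\Big(1+\sum_{l\notin S}p_l\frac{\tilde H_{l-1}}{\tilde\psi_{l-1}}\Big).$$

If $\tau_L\le16(1+\Lambda)$, the first term suffices. Otherwise, let $J_1$ and $J_2$ consist of the retained blocks with $\tau_l/\tau_L$ in $(\frac12,\frac34]$ and $(\frac34,1]$, respectively. Each set has total $p$ at least $\tau_L/4-\frac12-p(S)\ge\tau_L/8$.

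For $l\in J_2$, the terms $j\in J_1$ of (10) give $\tilde H_{l-1}\ge ce^{-C\Lambda}\tau_L$. Also $\sum_{J_2}p_l\tilde\psi_{l-1}\le C+\Lambda$, so Cauchy–Schwarz gives $\sum_{J_2}p_l/\tilde\psi_{l-1}\ge c\tau_L^2/(1+\Lambda)$. This proves (iv). The case $S=\emptyset$ is the lower bound in (i). ∎

## D Large Depths

### D.1 Proof of Corollary 6.1

Since $\sum_{l>j}p_l\tau_l^{-2}\le1/\tau_j$, bounding the minimum by $\tau_l\varepsilon_l$ gives

$$p(S)\le\Delta\le2\sum_{j\in S}p_j\tau_j^2.\tag{16}$$

*Part 1.* Here $p_l=p\asymp L^{-2\gamma}$ and $\tau_L\asymp pL$. Put $x=p|S|\tau_L^2\asymp|S|L^{2-6\gamma}$. By (16), $\Delta\le2x$. If $S\subseteq[L/4,3L/4]$, then $\varepsilon_l\ge p|S|/64$ for $l>3L/4$, so $\Delta\ge c\min(x,\sqrt x)$. Apply Theorem 5.2.

*Part 2.* Let $\hat K,\hat H$ be the scalar maps of the top $L-l$ blocks, and let $y=\tilde K_l(t)\le2^{-1/2}$. The recursion for $H$ is affine, so

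$$\tilde H_L=\hat H(y)+\hat K'(y)\,(\tilde H_l-y).$$

Step 1 of Appendix C gives $y'\le C\phi^3l^{-3}$, $\tilde H_l\le Cl$, $\tilde H_l'\le C\phi^3$ and $\hat H'(y)\le C$. It also gives $\hat K'\le C(L-l+1)^{-3}$ on $[0,0.9]$. Since $\hat K'$ is convex, the same bound holds for $\hat K''(y)$. Differentiating gives $F_S'\le C\phi^3\big(l^{-3}+(L-l+1)^{-3}\big)$. Use the first inequality in (8) and Lemma B.5.

*Part 3.* Here $p_l=1/(l+1)$ and $\tau_l\asymp\log(l+1)$, so (16) settles single deletions. The upper half has total $p$ at most $1$, so a lesion there has $\Delta\le p(S)+\sqrt{p(S)}$, with $p(S)\le2|S|/L$. ∎

### D.2 Proof of Theorem 6.2

We first compute the scalar limit and then transfer it to each frequency. Write $T=\tau_L$, choose $j$ with $\tau_j\sim\sqrt T$, and fix $t\in\{0,\frac12\}$. We use the notation of Appendix C with $\tilde s_l=\rho_l$ on $S$.

*Scalar limit.* Regard $3\pi/(T\tilde\psi_l)$ and $\tilde H_l/T$ as functions of $x=\tau_l/T$. Below the lesion, (10), (12) and (13) show that they converge to $\Phi(x)=x$ and $\bar H(x)=x/2$.

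The blocks from $\min S$ to $\max S$ have total $p$ equal to $o(T)$. On this stretch $\tilde\psi=O(1/T)$, because $\delta_l\le p(S)=O(T^{-2})$. So both families of slopes multiply to $1-o(1)$ there, and $\tilde H$ changes by $o(T)$. The bracket in (14) equals $p_l(\frac12+o(1))$. At the end of the stretch, therefore, $\tilde\psi^2=\psi^2+p(S)+o(T^{-2})$. Thus $\Phi$ jumps from $r$ to $wr$.

Applying (10), (12) and (13) to the blocks above the lesion gives, for $x>r$,

$$\Phi(x)=wr+x-r,\qquad \bar H(x)=\frac{\Phi}2+\frac{r(1-w)}2\Big(\frac{wr}{\Phi}\Big)^3.$$

It also gives $\tilde P_L\sim P_j\,(\tau_j/rT)^3\nu^3$. In (11), $\tilde G_l/T^2$ is bounded and tends to $\bar H\Phi/(3\pi^2)$ for $x\ne0,r$. Direct integration yields

$$\int_0^1\bar H\Phi\,dx=\frac{r^3}6+\frac{w^3r^3}6(\nu^{-3}-1)+\frac{r^3w^2(1-w)}2(1-\nu)=\frac{r^3M}{6\nu^3}.$$

Since $\rho_S\to1$, we obtain

$$F_S'(t)\sim\frac{M\tau_j^3}{18\pi^2}\,P_j(t),\qquad\text{where }\tau_j^3P_j(t)\asymp1.\tag{17}$$

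*Transfer.* Apply Lemma B.4 at level $j$. By the chain rule, $X_2=\rho_S\tilde P_L(0)/P_j(0)\to0$. Summing over $|\mathbf n|=1$ gives $F_S'(0)=X_1P_j(0)+X_2H_j'(0)$, where $H_j'(0)\le C$. So $X_1\sim M\tau_j^3/(18\pi^2)$. By (17) at $t=\frac12$,

$$\sum_{\mathbf n\ne\mathbf 0}|\mathbf n|\,2^{1-|\mathbf n|}\big(b_{\mathbf n}^S-X_1\pi_{\mathbf n}\big)=F_S'(\tfrac12)-X_1P_j(\tfrac12)\longrightarrow0.$$

Every term is nonnegative, so every term tends to zero. The same argument applies to $S=\emptyset$, with $M=1$ and the same $\pi_{\mathbf n}$. Hence $b_{\mathbf n}^S-Mb_{\mathbf n}\to0$ for each $\mathbf n\ne\mathbf 0$.

By Lemma B.3(i),(iii), the non-constant part of $\Theta_S-M\Theta$ then tends to zero on $(-1,1)^d$. It is dominated by (8), so $\lambda^S_{\mathbf k}-M\lambda_{\mathbf k}\to0$. Lemma B.5 allows us to divide by $\lambda_{\mathbf k}$. ∎

## E Proof of Theorem 6.3

Here $p_l=p=1/(L+1)$, $\rho=\sqrt{1-p}$ and $\Theta(\mathbf 1)\le3$. Let $\bar t=1-\|\mathbf x-\mathbf z\|^2/(2d)$ be the mean of $\mathbf t$. Balls of radius $s\le1$ have measure $\asymp s^D$, so

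$$\mathbb P(1-|\bar t|\le s)\le Cs^{D/2}.\tag{18}$$

Both bounds rest on the following lemma.

**Lemma E.1.** *For every integer $J\ge1$ there is a positive semidefinite kernel $\Psi_J(\mathbf t)$ such that $\Psi_J(\mathbf 1)=1$, $|\Psi_J|\le e^{-cJ(1-|\bar t|)}$, and $\Theta-cJ^{-1/2}\Psi_J$ is positive semidefinite.*

*Proof.* For $l>L/2$ and any pixel $j$, the function $U=(AK_{l-1})_j$ is a probability generating function in $\mathbf t$. By Lemma B.5, each $t_i$ has coefficient at least $c$ in it. So $|U|\le1-c(1-|\bar t|)$.

By Lemma B.3(v), the entries of $H_{l-1}$ have constant coefficient at least $c$. Also $(1-p)^L\ge1/e$. Dropping terms in (1) shows that $\Theta$ dominates, coefficientwise, $c$ times the average of $\kappa_0(U)$ over these $l$ and $j$. The coefficients of $\kappa_0=\frac12+\frac1\pi\arcsin$ of degree at least $J$ have sum $\asymp J^{-1/2}$. Keep only those terms and normalize. ∎

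Let $\mathbf G$ be the kernel matrix of the sample, and let $\epsilon$ be the least value of $1-|\bar t|$ over pairs of sample points. Take $J=\lceil C\epsilon^{-1}\log n\rceil$ in the lemma. Gershgorin's theorem gives $\lambda_{\min}(\mathbf G)\ge c\sqrt{\epsilon/\log n}$, so $h$ is almost surely well defined. By (18), a union bound and $D\ge6$,

$$\mathbb E\,\lambda_{\min}(\mathbf G)^{-2}\le Cn^{4/D}\log n\le Cn.\tag{19}$$

### E.1 The intact network

Let $\ell_i$ be the learned function that interpolates the $i$th unit vector. Averaging over the noise gives $\mathbb E\|h-f^*\|^2_{L^2}\ge\varsigma^2\sum_i\mathbb E\|\ell_i\|^2_{L^2}$. We have $\|\ell_i\|_{\mathcal H}^2=(\mathbf G^{-1})_{ii}=1/\Gamma_i$, where $\Gamma_i\le3$ is the squared distance in $\mathcal H$ from $\Theta(\cdot,\mathbf x_i)$ to the span of the other $n-1$ kernel sections.

Since $\kappa_1(u)\ge u$, all entries of $K_l$ are at least $\min_it_i\ge1-\|\mathbf x-\mathbf z\|^2/2$. By (1), each block increases $\|H_l(\mathbf 1)-H_l(\mathbf t)\|_\infty$ by at most $Cp\|\mathbf x-\mathbf z\|$. So $\Theta(\mathbf 1)-\Theta(\mathbf t)\le C\|\mathbf x-\mathbf z\|$. The reproducing property then gives $|\ell_i(\mathbf x)-1|^2\le C\|\mathbf x-\mathbf x_i\|/\Gamma_i$. Thus $\ell_i\ge\frac12$ on a ball of radius $c\Gamma_i$, and $\|\ell_i\|_{L^2}^2\ge c\Gamma_i^D$.

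Let $\operatorname{tail}(\mathcal K)$ be the sum of all but the $n-1$ largest eigenvalues of a kernel $\mathcal K$, counted with multiplicity. Conditioning on the other points, Ky Fan's principle gives $\mathbb E\Gamma_i\ge\operatorname{tail}(\Theta)$. By Lemma E.1, the min–max principle and Cauchy–Schwarz,

$$\operatorname{tail}(\Theta)\ge cJ^{-1/2}\operatorname{tail}(\Psi_J)\ge cJ^{-1/2}\Big(1-\sqrt{n\,\mathbb E\Psi_J^2}\Big).$$

By (18), $\mathbb E\Psi_J^2\le CJ^{-D/2}$. Taking $J=\lceil Cn^{2/D}\rceil$ gives $\mathbb E\Gamma_i\ge cn^{-1/D}$. By Jensen's inequality $\sum_i\mathbb E\Gamma_i^D\ge c$, which proves the first bound.

### E.2 The lesioned network

Let $S=\{1\}$ and $B=\|f^*\|_{\mathcal H}$. Let $\mathcal M$ be the multiplier of Theorem 5.1, which is a contraction on $L^2$. Let $\mathcal P$ project onto the frequencies with $|\mathbf k|\le k_*=\lceil8(L+1)\log n\rceil$. Its rank is $r_*\le C(L\log n)^D$. We bound the three terms of

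$$h_S-f^*=(1-\mathcal P)h_S+(\mathcal M\mathcal Pf^*-f^*)+\mathcal M\mathcal P(h-f^*).$$

*First term.* By (2), $\Theta_S(\mathbf t)$ is $\rho$ times the kernel of depth $L-1$ evaluated at $\rho\mathbf t$. Its coefficients of degree above $k_*$ therefore sum to at most $3\rho^{k_*}\le3n^{-4}$. The other monomials contain only frequencies in the range of $\mathcal P$. So

$$\|(1-\mathcal P)h_S\|_{L^2}\le3n^{-4}\|\mathbf G^{-1}\mathbf y\|_1\le3n^{-7/2}\|\mathbf y\|/\lambda_{\min}(\mathbf G).$$

By (19) and $\|f^*\|_\infty\le\sqrt3B$, its mean square is at most $C(B^2+\varsigma^2)n^{-5}$.

*Second term.* By (16), $\Delta\le C/L$. By (3) and (9), $(1-\mu_{\mathbf k})^2\lambda_{\mathbf k}\le\lambda_{\mathbf k}-\lambda_{\mathbf k}^S\le C/L$ for all $\mathbf k$. For $|\mathbf k|>k_*$ we have $\lambda^S_{\mathbf k}\le3n^{-4}$, so $\lambda_{\mathbf k}\le C/L+3n^{-4}$. The squared norm of this term is thus at most $CB^2(1/L+n^{-4})$.

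*Third term.* Let $Y$ run over an orthonormal eigenbasis of the range of $\mathcal P$, with eigenvalues $\lambda_Y$. Put

$$\mathbf w_Y^0=\tfrac1n\big(Y(\mathbf x_i)\big)_i,\qquad \mathbf w_Y=n\lambda_Y\mathbf G^{-1}\mathbf w_Y^0,\qquad \xi_Y=\Big\|\frac1n\sum_iY(\mathbf x_i)\Theta(\cdot,\mathbf x_i)-\lambda_YY\Big\|_{\mathcal H}^2.$$

Then $\langle h,Y\rangle_{L^2}=\mathbf w_Y^\top\mathbf y$. The function $\sum_iw_{Y,i}\Theta(\cdot,\mathbf x_i)$ is the orthogonal projection in $\mathcal H$ of $\lambda_YY$ onto the span of the sample's kernel sections. By Pythagoras, its squared distance from $\lambda_YY$ is at most $\xi_Y$, and $(\mathbf w_Y-\mathbf w^0_Y)^\top\mathbf G(\mathbf w_Y-\mathbf w_Y^0)\le\xi_Y$. Since $\langle f^*,Y\rangle_{L^2}=\langle f^*,\lambda_YY\rangle_{\mathcal H}$, averaging over the noise gives

$$\mathbb E_e\langle h-f^*,Y\rangle_{L^2}^2\le B^2\xi_Y+2\varsigma^2\big(\|\mathbf w_Y^0\|^2+\xi_Y/\lambda_{\min}(\mathbf G)\big).$$

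The addition theorem for spherical harmonics gives $\sum_YY(\mathbf x)^2=r_*$, so $\sum_Y\|\mathbf w_Y^0\|^2=r_*/n$. It also shows that $\Xi=\sum_Y\xi_Y$ is the squared norm of an average of $n$ independent centered vectors in a Hilbert space, each of norm at most $2\sqrt{3r_*}$. Expanding the fourth power gives $\mathbb E\,\Xi^2\le Cr_*^2/n^2$. By Cauchy–Schwarz and (19),

$$\mathbb E\|\mathcal M\mathcal P(h-f^*)\|_{L^2}^2\le C(B^2+\varsigma^2)\,r_*/\sqrt n .$$

Adding the three estimates proves the second bound. ∎
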